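\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hS}{\widehat S}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\title{The Worst-Case Norm of a Random Matrix\\ with Locally Dependent Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which local dependence makes the norm of a random matrix largest. Consider a real $n\times N$ matrix, $n\le N$, whose entries are centred, have variance at most one, and have uniformly integrable fourth powers. Suppose that each entry is independent of the family of its non-neighbours in some graph of maximum degree at most $m-1$. For fixed $m$ and $N\to\infty$, we prove that the norm is at most $\sqrt{mN}+\sqrt n+o(\sqrt N)$ with high probability. This value is attained by repeating every row $m$ times, and also by a matrix with pairwise independent entries. For symmetric matrices we prove the same upper bound, which places the optimal constant between $\sqrt m$ and $\sqrt m+1$.
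\end{abstract}

\section{Introduction}

The weakest common notion of local dependence, the one used in the Lov\'asz local lemma, constrains only one variable at a time. We follow the terminology of Paulin \cite{Paulin}.

\begin{definition}
Let $\G$ be a graph on a finite set $\EE$, and write $e\sim e'$ if $e$ and $e'$ are equal or adjacent. A family $X=(X_e)_{e\in\EE}$ satisfies \emph{(LD1)} with dependency graph $\G$ if every $X_e$ is independent of $(X_{e'})_{e'\not\sim e}$. It satisfies \emph{(LD1, $m$)} if, in addition, all degrees of $\G$ are at most $m-1$.
\end{definition}

Janson \cite{Janson} proved that sums of such variables obey Hoeffding's inequality with the variance proxy multiplied by the fractional chromatic number $\chi^*=\chi^*(\G)\le m$. Paulin \cite{Paulin} observed that general Lipschitz functions need not concentrate, but that upper tail bounds survive for subadditive functions. In particular, he showed that an $n\times N$ matrix, $n\le N$, with centred (LD1) entries bounded by one has norm $O(\chi^*\sqrt N)$. Janson's inequality and a net argument improve this to $O(\sqrt{\chi^*N})$.

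For i.i.d.\ centred entries with variance one and finite fourth moment, the norm is asymptotic to $\sqrt N+\sqrt n$ \cite{Geman,YBK}. Our aim is to find the counterpart of this theorem, with the exact constant, for the worst matrix satisfying (LD1, $m$). Since the variance of a sum can grow by the factor $m$, one might expect $\sqrt m(\sqrt N+\sqrt n)$. In fact only the longer side is multiplied by $m$, and the following example is extremal.

\begin{example}\label{ex}
Let $m$ divide $n$. Let $Y$ be an $(n/m)\times N$ matrix of independent uniform signs, and let $Q_{a,t}$, $a\le n/m$, $t\le m$, be signs independent of $Y$. Define an $n\times N$ matrix by
\[M_{(a,t),j}=Q_{a,t}Y_{a,j}.\]
Its entries satisfy (LD1, $m$), where $\G$ is a disjoint union of cliques of size $m$. We have $M^TM=mY^TY$, and hence, in probability,
\[\|M\|=\sqrt m\,\|Y\|=\sqrt{mN}+\sqrt n+o(\sqrt N).\]
For $Q\equiv1$ the rows are simply repeated. If the $Q_{a,t}$ are independent uniform signs, a device taken from \cite[Example 1.1]{Paulin}, then the entries of $M$ are pairwise independent.
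\end{example}

Several results locate the spectrum of a matrix with dependent entries from its covariance. Anderson and Zeitouni \cite{AZ} treat finite range dependence, and Erd\H os, Kr\"uger and Schr\"oder \cite{EKS} treat entries with decaying joint cumulants. Bandeira, Boedihardjo and van Handel \cite{BBvH} treat Gaussian matrices. Closest to our setting is the work of Brailovskaya and van Handel \cite{BvH} on sums of independent matrices, which covers entries that split into small independent groups.

Two things separate our question from these results. First, under (LD1) the covariance does not determine the norm: the second matrix in Example \ref{ex} has the covariance of an i.i.d.\ matrix. We show that the upper bound predicted by the covariance becomes valid after conditioning on a sparse random sample of the entries. Second, that prediction has to be maximised over all admissible covariances. Its usual estimate $\|\E MM^T\|^{1/2}+\|\E M^TM\|^{1/2}$ (see \cite{BBvH}), with each term bounded separately, gives only $\sqrt m(\sqrt N+\sqrt n)$. We prove a sharp extremal inequality, which to our knowledge is new even for independent entries with unequal variances.

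\subsection{Main definitions}

All matrices are real. We consider two cases. In the \emph{rectangular case}, $M$ is $n\times N$ with $n\le N$, and $X$ is the family of all its entries. In the \emph{symmetric case}, $M$ is symmetric, $n=N$, and $X$ is the family of entries on and above the diagonal. In both cases we put
\[V=\E\|M\|_{\HS}^2=\sum_{i,j}\E M_{ij}^2 .\]

\begin{definition}
Let $\kappa(\G)$ be the largest operator norm of a positive semidefinite matrix $\Gamma$, indexed by $\EE$, such that $\Gamma_{ee}\le1$ for all $e$ and $\Gamma_{ee'}=0$ for $e\not\sim e'$.
\end{definition}

This is the Lov\'asz number of the complement of $\G$, and by \cite{Lovasz},
\[1\le\kappa(\G)\le\chi^*(\G)\le m .\]
Under (LD1), the covariance matrix of variables with variance at most one has norm at most $\kappa(\G)$.

\begin{definition}
Let $H$ be a centred random symmetric matrix with finite second moments, and let $S(Y)=\E HYH$. Put
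\[r(H)=\inf_{Z>0}\lambda_{\max}\bigl(Z^{-1}+S(Z)\bigr),\]
where $Z$ ranges over positive definite matrices. Define matrices $T_k$ by
\begin{equation}\label{Tk}
T_0=I,\qquad T_k=\sum_{a+b=k-2}S(T_a)T_b\quad(k\ge1).
\end{equation}
Such sums always run over nonnegative indices, so $T_k=0$ for odd $k$. In the rectangular case we pad $M$ with zero rows to size $N\times N$, and write $r(M)$ for the value of $r$ at $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$.
\end{definition}

\begin{thm}[Lehner \cite{Lehner}]\label{lehner}
Write $S(Y)=\sum_iC_iYC_i$ with $C_i$ symmetric, and let $H_{\rm free}=\sum_iC_i\otimes s_i$, where the $s_i$ are free standard semicircular elements. Then $\|H_{\rm free}\|\le r(H)$.
\end{thm}

Lehner proves equality, but we need only this direction. The matrix valued moments of $H_{\rm free}$ are sums over non-crossing pairings, so they satisfy \eqref{Tk}. Therefore
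\begin{equation}\label{Tbound}
\|T_k\|\le r(H)^k .
\end{equation}

\section{Results}

Our main theorem holds in both the rectangular and the symmetric case.

\begin{thm}\label{main}
For all $m$, $K\ge1$ and $\delta>0$ there is $N_0$ with the following property. Let $N\ge N_0$, and suppose that $X$ satisfies (LD1, $m$) with dependency graph $\G$, and that $\E X_e=0$, $\E X_e^2\le1$ and $|X_e|\le K$ for all $e$. Then
\[\PP\Bigl(\|M\|\ge\sqrt{\kappa(\G)N}+\sqrt{V/N}+\delta\sqrt N\Bigr)\le\exp\bigl(-N^{1/4}\bigr).\]
\end{thm}

As for independent entries, boundedness can be relaxed to a fourth moment condition.

\begin{corollary}\label{fourth}
Fix $m$, and consider a sequence of rectangular or symmetric matrices with $N\to\infty$. Suppose that $X$ satisfies (LD1, $m$), that $\E X_e=0$ and $\E X_e^2\le 1$, and that the variables $X_e^4$ are uniformly integrable over $e$ and $N$. Then
\[\E\Bigl(\|M\|-\sqrt{\kappa(\G)N}-\sqrt{V/N}\Bigr)_+=o(\sqrt N).\]
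In particular, since $V\le nN$,
\begin{equation}\label{headline}
\E\|M\|\le\sqrt{\chi^*(\G)N}+\sqrt n+o(\sqrt N)\le\sqrt{mN}+\sqrt n+o(\sqrt N).
\end{equation}
\end{corollary}

\begin{remark}
In the rectangular case, Example \ref{ex} gives equality in \eqref{headline} for every $m$ and every aspect ratio. There is no two-sided version. A mixture of (LD1) laws with the same graph and the same marginals again satisfies (LD1). Mixing Example \ref{ex}, for $m\ge2$, with an i.i.d.\ sign matrix therefore gives a norm that fluctuates on the scale $\sqrt N$.
\end{remark}

\begin{remark}
In the symmetric case, take independent uniform signs, except that $M_{1j}=\dots=M_{mj}$ for each $j>m$. Then $\|M\|\ge\sqrt{m(N-m)}$. So the optimal constant in front of $\sqrt N$ lies in $[\sqrt m,\sqrt m+1]$. We do not determine it for $m\ge2$.
\end{remark}

The constant in Theorem \ref{main} comes from the next inequality, which involves no dependency graph.

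\begin{thm}\label{extremal}
Suppose that $X$ is centred and that its covariance matrix has norm at most $\kappa>0$. In the rectangular case,
\[r(M)\le\sqrt{\kappa N}+\sqrt{V/N}.\]
In the symmetric case the same holds with $2\sqrt\kappa$ added to the right hand side.
\end{thm}

\section{Applications}

\subsection{Sample covariance matrices with (LD1) entries}

Here the dependence may link variables, observations, or both, in an unknown pattern. We obtain the exact level up to which it can raise the top eigenvalue.

\begin{corollary}\label{cov}
Let $M$ be $n\times N$ with $n/N\to y\in(0,\infty)$, and let its entries satisfy the assumptions of Corollary \ref{fourth}. Then, in probability,
\[\lambda_{\max}(MM^T/N)\le o(1)+\begin{cases}(\sqrt m+\sqrt y)^2,&y\le1,\\ (1+\sqrt{my})^2,&y\ge1.\end{cases}\]
Both values are attained by matrices with pairwise independent entries.
\end{corollary}

\subsection{Random graphs with (LD1) edges}

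Random graphs in which each edge depends on few others are studied in \cite{BDDR}.

\begin{corollary}\label{graph}
Fix $m$ and $p\in(0,1)$. Consider a random graph on $N$ vertices whose edge indicators have mean $p$ and satisfy (LD1, $m$). With probability tending to one, all adjacency eigenvalues other than the largest have absolute value at most $(\sqrt m+1+o(1))\sqrt{Np(1-p)}$.
\end{corollary}

\subsection{Gaussian matrices}

For Gaussian entries, Theorem \ref{extremal} gives a non-asymptotic bound with no sparsity assumption.

\begin{corollary}\label{gauss}
Let $M$ be a centred Gaussian $n\times N$ matrix, $n\le N$, whose entries have a covariance matrix of norm at most one. Then, with a universal constant $C$,
\[\E\|M\|\le\sqrt N+\sqrt{V/N}+CN^{1/4}(\log 2N)^{3/4}.\]
\end{corollary}

\section{Proofs}

We start with the scalar form of Theorem \ref{extremal}.

\begin{lemma}\label{profile}
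Let $W\in[0,1]^{N\times N}$ and $\varepsilon=N^{-2}\sum_{i,j}W_{ij}$. There are positive vectors $P,Q$ and a number $z\le1+\sqrt\varepsilon$ such that, for all $i$ and $j$,
\[\frac1{P_i}+\frac1N\sum_lW_{il}Q_l=z=\frac1{Q_j}+\frac1N\sum_lW_{lj}P_l .\]
If $W$ is symmetric, one can take $P=Q$.
\end{lemma}

\begin{proof}
Maximise
\[\frac1N\sum_i\log p_i+\frac1N\sum_j\log q_j+\sum_{i,j}W_{ij}p_iq_j\]
over probability vectors $p,q$, with the restriction $p=q$ if $W$ is symmetric. The maximum is attained at positive vectors. Put
\[\rho_i=\sum_jW_{ij}q_j,\qquad c_j=\sum_iW_{ij}p_i,\qquad \omega=\sum_{i,j}W_{ij}p_iq_j .\]
By the Lagrange conditions, $1/(Np_i)+\rho_i$ does not depend on $i$. Averaging it against $p$ shows that it equals $1+\omega$. The same holds for $1/(Nq_j)+c_j$. We take $P=Np$, $Q=Nq$ and $z=1+\omega$, and it remains to prove that $\omega^2\le\varepsilon$.

Write $\langle\cdot\rangle$ for the average with weights $p_iq_j$. As in the Efron--Stein inequality for two variables,
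\[0\le\langle(W-\rho-c+\omega)^2\rangle=\langle W^2\rangle-\langle\rho^2\rangle-\langle c^2\rangle+\omega^2 .\]
Since $W^2\le W$, this gives $\langle\rho^2\rangle+\langle c^2\rangle\le\omega+\omega^2$. The Lagrange conditions say that $N^{-2}=p_iq_j(1+\omega-\rho_i)(1+\omega-c_j)$. Using $\rho,c\le 1$, we obtain
\begin{align*}
\varepsilon&=\langle W(1-\rho)(1-c)\rangle+\omega\langle W(2+\omega-\rho-c)\rangle\\
&\ge\omega\bigl(2\omega+\omega^2-\langle\rho^2\rangle-\langle c^2\rangle\bigr)\ge\omega^2.\qedhere
\end{align*}
\end{proof}

From now on, in the rectangular case, $M$ is padded to size $N\times N$. We set
\[H=(\kappa N)^{-1/2}\begin{pmatrix}0&M\\M^T&0\end{pmatrix}\quad\text{or}\quad H=(\kappa N)^{-1/2}M\]
in the rectangular and the symmetric case respectively. The size of $H$ is $d\in\{2N,N\}$, and we put $\varepsilon=V/(\kappa N^2)$.

\begin{proof}[Proof of Theorem \ref{extremal}]
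By homogeneity we must show that $r(H)\le1+\sqrt\varepsilon$, with $2N^{-1/2}$ added in the symmetric case. In the rectangular case $S$ preserves block diagonal matrices, and we restrict $Z$ and $R$ below to be block diagonal. The function $\tr R(Z^{-1}+S(Z))$ is convex in $Z$ and linear in $R$. By Sion's minimax theorem,
\[r(H)\le\sup_{R\ge0,\ \tr R=1}\ \inf_{Z>0}\ \tr R\bigl(Z^{-1}+S(Z)\bigr).\]
Fix $R$. It suffices to find $Z$ such that the diagonal entries of $Z^{-1}+S(Z)$ in an eigenbasis of $R$ satisfy the desired bound.

In the rectangular case, let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of the two blocks of $R$, and put $W_{ij}=\kappa^{-1}\E(u_i^TMv_j)^2$. Then $0\le W_{ij}\le1$ and $\sum W_{ij}=\varepsilon N^2$. Let $Z$ be diagonal in these bases, with the entries $P_i$ and $Q_j$ of Lemma \ref{profile}. All diagonal entries of $Z^{-1}+S(Z)$ then equal $z\le1+\sqrt\varepsilon$.

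In the symmetric case, let $(u_i)$ be an orthonormal eigenbasis of $R$, and put $W_{ij}=\kappa^{-1}\E(u_i^TMu_j)^2$. For unit vectors $u,v$, the squared coefficients of $u^TMv$, as a linear form in $X$, sum to at most $1+\langle u,v\rangle^2$. Hence $W_{ij}\le1$ for $i\ne j$, and $W_{ii}\le2$. Apply Lemma \ref{profile} to the entrywise minimum $\min(W,1)$, and let $Z$ have eigenvalues $Z_i=\min(P_i,\sqrt N)$. Then
\[\frac1{Z_i}+\frac1N\sum_jW_{ij}Z_j\le z+2N^{-1/2}.\qedhere\]
\end{proof}

The proof of Theorem \ref{main} needs some notation and three more lemmas. Take $\kappa=\kappa(\G)$. Constants $C$ depend only on $m$ and $K$ unless we say otherwise. We write $\|Y\|_1$ for the trace norm, $\|Y\|_{\max}$ for the largest absolute value of an entry, and $\|Y\|_{\rc}$ for the largest absolute row or column sum. Thus $\|Y\|_{\max}\le\|Y\|\le\|Y\|_{\rc}$.

Write $H=H(X)$, where $H(x)=\sum_ex_eA_e$ for $x\in[-K,K]^{\EE}$. Each $A_e$ is symmetric and has at most two nonzero entries, equal to $(\kappa N)^{-1/2}$. We say that $e$ \emph{meets} the index $i$ if row $i$ of $A_e$ is nonzero. Every index is met by at most $N$ elements of $\EE$, and
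\begin{equation}\label{bessel}
\sum_e(\tr A_eY)^2\le2\|Y\|_{\HS}^2/N .
\end{equation}
The empirical version of $S$ is
\[\hS_x(Y)=\sum_{e\sim e'}x_ex_{e'}A_eYA_{e'},\]
where the sum runs over ordered pairs. It satisfies
\begin{gather}
\|\hS_x(Y)\|_{\rc}\le C\|Y\|_{\max},\label{S1}\\
\tr\bigl(Y'\hS_x(Y)\bigr)=\tr\bigl(\hS_x(Y')Y\bigr),\qquad
\bigl|\tr\bigl(Y'\hS_x(Y)\bigr)\bigr|\le C\|Y\|_1\|Y'\|_1/N.\label{S2}
\end{gather}
For \eqref{S1}, note that each row or column receives at most $mN$ terms, each of size at most $C\|Y\|_{\max}/N$. The identity in \eqref{S2} holds because $\sim$ is symmetric. The inequality follows for $Y,Y'$ of rank one from Cauchy--Schwarz and \eqref{bessel}, and in general from the singular value decomposition.

Let $x^e$ be $x$ with all coordinates $e'\sim e$ set to zero, and let $\nabla_eg(x)=g(x)-g(x^e)$. Under (LD1), $X_e$ is independent of $X^e$. The next lemma uses this through a differential inequality for the moment generating function, in the manner of Chatterjee \cite{Chatterjee}; see also \cite{BRW}.

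\begin{lemma}\label{stein}
Let $X$ be centred and satisfy (LD1), with $|X_e|\le K$ and $K\ge1$. Let $\EE_0\subset\EE$, $L\ge1$ and $0<\beta\le1/2$. Let $\Theta$, $U>0$ and $f_e$, $e\in\EE_0$, be continuous functions on $[-K,K]^{\EE}$. Suppose that at every $x$, with sums and maxima taken over $\EE_0$,
\begin{itemize}
\item[(a)] $|\Theta-\sum x_ef_e(x^e)|\le\beta U$ and $(\sum f_e(x^e)^2)^{1/2}\le\beta U$;
\item[(b)] $|\Theta|\le LU$, and for $g\in\{\Theta,U\}$ we have $\max|\nabla_eg|\le\beta U$ and $(\sum|\nabla_eg|^2)^{1/2}\le LU$.
\end{itemize}
Put $\alpha=8KL^2\beta$. Then for $0<u\le1$,
\[\PP\bigl(|\Theta(X)|\ge(\alpha+u)U(X)\bigr)\le2e^{-u^2/(4\alpha)}.\]
\end{lemma}

\begin{proof}
Let $\Psi=\Theta/U$ and $F_e=f_e/U$. Since $U(x^e)\ge U(x)/2$, we have $|\nabla_e\Psi|\le2(|\nabla_e\Theta|+L|\nabla_eU|)/U$. Together with Cauchy--Schwarz, this gives
\[\max|\nabla_e\Psi|\le\alpha,\qquad K\sum|F_e(x^e)||\nabla_e\Psi|\le\alpha,\qquad
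\Bigl|\Psi-\sum x_eF_e(x^e)\Bigr|\le\beta+2KL\beta\le\alpha .\]
Let $\varphi(t)=\E e^{t\Psi(X)}$ for $0\le t\le1/\alpha$. By (LD1), $\E X_eF_e(X^e)e^{t\Psi(X^e)}=0$. Since $|1-e^{-y}|\le2|y|$ for $|y|\le1$,
\[\varphi'(t)\le\alpha\varphi(t)+\sum\E X_eF_e(X^e)\bigl(e^{t\Psi(X)}-e^{t\Psi(X^e)}\bigr)\le(\alpha+2\alpha t)\varphi(t).\]
Hence $\varphi(t)\le e^{\alpha t+\alpha t^2}$. Apply Markov's inequality with $t=u/(2\alpha)$, and repeat the argument for $-\Psi$.
\end{proof}

We apply this to the errors in the loop equations,
\[D_k=H^k-\sum_{a+b=k-2}\hS_x(H^a)H^b,\qquad H=H(x),\quad k\ge1 .\]

\begin{lemma}\label{loop}
Let $X$ be centred and satisfy (LD1, $m$), with $|X_e|\le K$, and let $\eta>0$. Each of the following holds at $x=X$ with probability at least $1-\exp(-N^{1/3})$.
\begin{itemize}
\item[(i)] For $k\ge1$ and $N\ge N_1(m,K,\eta,k)$: \ $\|D_k\|_{\max}\le\eta(1+\|H\|)^k$.
\item[(ii)] For a deterministic matrix $B$ and $N\ge N_1(m,K,\eta)$:
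\[|\tr BD_k|\le\eta\|B\|\tr(I+H^k)\quad\text{for all even $k$ with }2\le k\le\log^2N.\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $H(x^e)=H-\Delta_e$ with $\Delta_e=\sum_{e'\sim e}x_{e'}A_{e'}$. Let $V_e$ be the set of indices met by some $e'\sim e$. Both $A_e$ and $\Delta_e$ are supported on $V_e\times V_e$, and the absolute values of their entries sum to at most $CN^{-1/2}$. Every index lies in at most $mN$ of the sets $V_e$.

Expand $(H-\Delta_e)^{k-1}$ into words, and let $R_e$ be the sum of the words with at least two factors $\Delta_e$. Then
\begin{equation}\label{taylor}
\sum_ex_eA_eH(x^e)^{k-1}=D_k+\sum_ex_eA_eR_e .
\end{equation}
The maps $\hS_x$ and $\hS_{x^e}$ differ in at most $2m^2$ terms, so
\begin{equation}\label{S3}
\|\hS_x(Y)-\hS_{x^e}(Y)\|_1\le C\|Y\|/N .
\end{equation}

(i) In this part constants may depend on $k$. Fix indices $s,t$, and let $\EE_0$ be the set of those $e$ that meet $s$, so that $|\EE_0|\le N$. Take
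\[\Theta=(D_k)_{st},\qquad f_e=(A_eH^{k-1})_{st},\qquad U=(1+\|H\|)^k.\]
We have $\|R_e\|\le CU/N$, $|\nabla_ef_e|\le CU/N$ and $\sum f_e(x)^2\le U^2/N$. By \eqref{taylor}, condition (a) of Lemma \ref{stein} holds with $\beta=CN^{-1/2}$. By \eqref{S1} and \eqref{S3}, $|\Theta|\le CU$ and $|\nabla_e\Theta|+|\nabla_eU|\le CN^{-1/2}U$. As $|\EE_0|\le N$, condition (b) holds with $L=C$. Lemma \ref{stein} and a union bound over $s,t$ prove (i).

(ii) Assume $\|B\|=1$, and take $\EE_0=\EE$ and
\[\Theta=\tr BD_k,\qquad f_e=\tr BA_eH^{k-1},\qquad U=\tr(I+H^k).\]
Let $\Lambda=\max(1,|H|)$, defined by functional calculus, so that $\tr\Lambda^k\le U$. We check the conditions of Lemma \ref{stein} with $L=Ck^2$ and $\beta=LN^{-1/2}$.

Consider the vectors $\be_i$ and $B\be_i$ for $i\in V_e$, where $\be_i$ is the standard basis vector. Let $w_e$ be the maximum of $\langle v,\Lambda^kv\rangle$ over these vectors. Then $1\le w_e\le U$ and $\sum_ew_e\le CNU$. For any two of the vectors and $0\le a\le k$, Cauchy--Schwarz and H\"older's inequality give $|\langle v,H^av'\rangle|\le w_e^{a/k}$. Hence a word with $l$ factors $\Delta_e$ contributes at most $(CN^{-1/2})^{l+1}w_e$ to $f_e(x^e)$. There are at most $k^l$ such words, so for large $N$,
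\[|\nabla_ef_e|\le Ckw_e/N,\qquad|\tr BA_eR_e|\le Ck^2N^{-3/2}w_e .\]
Moreover $\sum w_e^2\le CNU^2$, and $\sum f_e(x)^2\le2U^2/N$ by \eqref{bessel}. With \eqref{taylor}, this proves (a).

For (b), let $h_{e,a}=\|(H-\Delta_e)^a-H^a\|_1$ for $0\le a\le k$, so that $h_{e,0}=0$. For $a\ge1$ and $0\le b\le a$, Jensen's inequality gives $\|H^b\be_i\|\le\|\Lambda^a\be_i\|^{b/a}$. Expanding into words again, and writing each word as a sum of matrices of rank one, we get $h_{e,a}\le CkN^{-1/2}\max_{i\in V_e}\|\Lambda^a\be_i\|$. Therefore
\begin{equation}\label{hea}
\max_eh_{e,a}\le CkN^{-1/2}\tr\Lambda^a,\qquad
\Bigl(\sum_eh_{e,a}^2\Bigr)^{1/2}\le Ck(\tr\Lambda^{2a})^{1/2}\le Ck\tr\Lambda^a .
\end{equation}
This gives the required bounds on the differences of $U$ and of $\tr BH^k$. For each of the remaining $k-1$ terms of $\Theta$, change first $\hS_x$ and then the two powers of $H$. By \eqref{S3}, \eqref{S2} and \eqref{hea},
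\[\bigl|\nabla_e\tr\bigl(B\hS_x(H^a)H^b\bigr)\bigr|\le\frac CN\bigl(U+h_{e,a}\tr\Lambda^b+h_{e,b}\tr\Lambda^a\bigr).\]
Now use \eqref{hea}, the bound $|\EE|\le N^2$, and Chebyshev's sum inequality
\[\tr\Lambda^a\,\tr\Lambda^b\le d\tr\Lambda^{a+b}\le2NU.\]
The last inequality and \eqref{S2} also give $|\Theta|\le CkU$. This proves (b). Lemma \ref{stein} applies with $\alpha\le CN^{-1/2}\log^{12}N$, and a union bound over $k$ proves (ii).
\end{proof}

The map $\hS_X$ need not be positive. By Example \ref{ex}, it need not be close to its expectation either. We remove both difficulties by conditioning. The idea of revealing a random set of coordinates to remove correlations comes from the pinning lemmas of \cite{Montanari,RT}. We need a version in operator norm, and derive it from the matrix Bernstein inequality.

Consider a sequence of matrices satisfying the assumptions of Theorem \ref{main}, with $m,K$ fixed and $N\to\infty$. An event is \emph{overwhelming} if its complement has probability $O(\exp(-N^c))$ for every $c<1/3$. A random variable $\zeta\ge0$ is \emph{negligible} if $\{\zeta\le\eta\}$ is overwhelming for every $\eta>0$. We write $Y\approx Y'$ if $\|Y-Y'\|$ is negligible.

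Let $\xi_e$ be i.i.d.\ Bernoulli variables with mean $p=N^{-2/3}$, independent of $X$. Let $I_l$ be the set of elements of $\EE$ within distance $l$ of $\{e:\xi_e=1\}$ in $\G$. Define
\[\F=\sigma\bigl(\xi,(X_e)_{e\in I_1}\bigr),\qquad X'_e=X_e\mathbf 1\{e\notin I_2\},\qquad
S(Y)=\E\bigl[H(X')YH(X')\mid\F\bigr].\]
From here on $S$ denotes this conditional map. If $e\notin I_2$, then $e'\not\sim e$ for all $e'\in I_1$. So, given $\F$, the variable $X_e$ keeps its law and remains independent of its non-neighbours. Thus, conditionally on $\F$, the family $X'$ satisfies the assumptions of Theorem \ref{main}, with the same graph and with total variance at most $V$. In particular $S(Y)=\E[\hS_{X'}(Y)\mid\F]$, and $S$ satisfies \eqref{S1}.

A \emph{tree polynomial} is a matrix obtained from $I$ by a fixed finite sequence of linear combinations, products and applications of $S$. Each tree polynomial is $\F$-measurable, and its norm $\|\cdot\|_{\rc}$ is bounded by a constant independent of $N$.

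\begin{lemma}\label{pin}
We have $H(X)\approx H(X')$, and $\hS_{X'}(B)\approx S(B)$ for every tree polynomial $B$.
\end{lemma}

\begin{proof}
At most $m^3N$ elements of $\EE$ lie within distance $3$ of those meeting a given index. Each sampled element puts at most $m^3$ elements into $I_3$. By Chernoff's bound, the following event $\Omega\in\F$ is therefore overwhelming: every index is met by at most $CpN$ elements of $I_3$.

Define the $\F$-measurable map
\[S^\xi(Y)=p^{-1}\sum_e\xi_eZ_e(Y),\qquad Z_e(Y)=\sum_{e':\,e'\sim e}X_eX_{e'}A_eYA_{e'} .\]
On $\Omega$, counting the terms in each row and column gives, for all $Y$,
\begin{equation}\label{omega}
\|H(X)-H(X')\|\le CN^{-1/6},\quad\|\hS_X(Y)-\hS_{X'}(Y)\|\le Cp\|Y\|,\quad\|S^\xi(Y)\|\le C\|Y\| .
\end{equation}
This proves the first claim.

Let $\widehat B$ be a function of $X$ alone, with norm bounded by a constant. Given $X$, the difference $S^\xi(\widehat B)-\hS_X(\widehat B)=\sum_e(\xi_e/p-1)Z_e(\widehat B)$ is a sum of independent centred matrices $Y_e$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} states that
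\[\PP\Bigl(\Bigl\|\sum Y_e\Bigr\|\ge\eta\Bigr)\le2d\exp\Bigl(-\frac{\eta^2/2}{v+R\eta/3}\Bigr)\]
if $\|Y_e\|\le R$ and both $\|\sum\E Y_eY_e^T\|$ and $\|\sum\E Y_e^TY_e\|$ are at most $v$. The matrix $Z_e(\widehat B)$ has norm $O(1/N)$ and is supported on $V_e\times V_e$, and every index lies in at most $mN$ of the sets $V_e$. So we can take $R$ and $v$ of order $1/(pN)=N^{-1/3}$, and
\begin{equation}\label{sample}
S^\xi(\widehat B)\approx\hS_X(\widehat B).
\end{equation}

Call a bounded $\F$-measurable matrix $B$ \emph{tame} if $B\approx\widehat B$ for some $\widehat B$ as above. For tame $B$, by \eqref{S1}, \eqref{omega} and \eqref{sample},
\[\hS_{X'}(B)\approx\hS_X(\widehat B)\approx S^\xi(\widehat B)\approx\mathbf 1_\Omega S^\xi(B)=:Y .\]
The matrix $Y$ is bounded and $\F$-measurable. Hence $\zeta=\|\hS_{X'}(B)-Y\|$ is bounded and negligible, and $\|S(B)-Y\|\le\E[\zeta\mid\F]$. The right hand side is negligible, by Markov's inequality applied to $\PP(\zeta>\eta\mid\F)$. We conclude that
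\[\hS_{X'}(B)\approx S(B)\approx\hS_X(\widehat B).\]
In particular $S(B)$ is tame. The identity is tame, and so are linear combinations and products of tame matrices. Thus every tree polynomial is tame, and the second claim follows.
\end{proof}

It remains to rule out eigenvalues beyond the bound of Theorem \ref{extremal}. As in resolvent proofs such as \cite{HT,EKS}, we invert the linearised loop equation. Here this can be done on the level of moments.

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to prove the bound for all large $N$ along an arbitrary sequence as above. Write $H=H(X')$ and $\hS=\hS_{X'}$, and evaluate $D_k$ at $X'$. Lemma \ref{loop} will be applied to $X'$ conditionally on $\F$, so that $\F$-measurable matrices count as deterministic. Put $\tau=d^{-1}\tr$ and $\mu_a=\tau|H|^a$.

Define $T_k$ from $S$ by \eqref{Tk}. Theorem \ref{extremal} and \eqref{Tbound}, applied conditionally on $\F$, give
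\[\|T_k\|\le\lambda^k,\qquad\lambda:=1+\sqrt\varepsilon+2N^{-1/2},\]
and $1\le\lambda\le3$ for $N\ge4$. A proper colouring of $\G$ writes $H$, given $\F$, as a sum of $m$ symmetric matrices with independent, centred, bounded entries. By the standard net argument \cite[Section 4.4]{Vershynin}, the event $\{\|H\|\le C\}$ is overwhelming.

\emph{Step 1: fixed powers.} We show by induction that $\|H^k-T_k\|_{\max}$ is negligible for each fixed $k$. The case $k=0$ is trivial. For $k\ge1$,
\[H^k-T_k=D_k+\sum_{a+b=k-2}\Bigl[\hS(H^a-T_a)H^b+\bigl(\hS(T_a)-S(T_a)\bigr)H^b+S(T_a)(H^b-T_b)\Bigr].\]
The term $D_k$ is handled by Lemma \ref{loop}(i). The first two terms in the bracket are negligible in operator norm, by \eqref{S1} and Lemma \ref{pin}. The third is negligible entrywise, because $\|S(T_a)\|_{\rc}$ is bounded.

If $B$ is a tree polynomial, then $\|(H^a-T_a)B\|_{\max}$ is negligible too. By \eqref{S1} and Lemma \ref{pin},
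\begin{equation}\label{replace}
\hS(H^aB)\approx S(T_aB)\qquad\text{for each fixed }a .
\end{equation}

\emph{Step 2: test matrices.} Define the tree polynomials
\[B_j=T_j+\sum_{a+b=j-2}(a+1)S(T_a)T_b .\]
They vanish for odd $j$, and $\|B_j\|\le C(j+1)^2\lambda^j$. We claim that
\begin{equation}\label{Brec}
B_0=I,\qquad B_l=\sum_{j+a=l-2}\bigl[B_jS(T_a)+S(T_aB_j)\bigr]\quad(l\ge1).
\end{equation}
Consider the formal series $G=\sum_aT_az^{-a-1}$ and $B=\sum_jB_jz^{-j-1}=(I-S(G'))G$, where $G'=dG/dz$. By \eqref{Tk}, $G$ is the inverse of $z-S(G)$. Differentiating this relation gives $GB=-G'$. Hence
\[B(z-S(G))-S(GB)=I-S(G')+S(G')=I,\]
and comparing coefficients yields \eqref{Brec}.

\emph{Step 3: growing powers.} Fix $\delta>0$, and put
\[\theta=\lambda+\delta,\qquad\sigma=\frac3{3+\delta}\ge\frac\lambda\theta,\qquad
c_0=2\sup_{a\ge0}(a+1)^2\sigma^a,\qquad\gamma_a=\frac{c_0\theta^a}{(a+1)^2}.\]
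Then $\gamma_a\ge2\lambda^a\ge2$. We will choose a large integer $J$ and then a small $\eta>0$, both independent of $N$. We work on the overwhelming event on which all of the following hold:
\begin{itemize}
\item $\|H\|\le C$, and $\mu_k\le\gamma_k$ for all even $k\le4J$ (Step 1);
\item the error in \eqref{replace} is at most $\eta$ for all $a\le J$ and $B\in\{B_0,\dots,B_J\}$;
\item the conclusion of Lemma \ref{loop}(ii) holds for $B_0,\dots,B_J$.
\end{itemize}
We prove by induction that $\mu_k\le\gamma_k$ for all even $k\le\log^2N$.

Let $k>4J$ be even, and assume the bound for smaller even indices. Since $\|H\|\le C$, we have $\mu_a\le C\gamma_a$ for every $a\le k$. In particular $1+\mu_{k-l}\le C\gamma_k$ for $0\le l\le J$. Consider the identity
\begin{equation}\label{sumloop}
\sum_{j\le J}\tau(B_jD_{k-j})=\sum_{j\le J}\tau(B_jH^{k-j})-\sum_{j\le J}\ \sum_{a+b=k-j-2}\tau\bigl(B_jP_{a,b}\bigr),
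\qquad P_{a,b}=\hS(H^a)H^b .
\end{equation}
Its left hand side is at most $C_J\eta\gamma_k$ in absolute value, where $C_J$ depends only on $m$, $K$ and $J$. We split the double sum into three groups, which are disjoint because $k>4J$.

If $j+a+2\le J$, we replace the term by $\tau(B_jS(T_a)H^b)$. If $j+b+2\le J$, the term equals $\tau(\hS(H^bB_j)H^a)$ by \eqref{S2}, and we replace it by $\tau(S(T_bB_j)H^a)$. The total error of these replacements is at most $C_J\eta\gamma_k$. By \eqref{Brec}, the new terms add up to $\sum_{l=1}^J\tau(B_lH^{k-l})$. They cancel all of the first sum on the right of \eqref{sumloop} except $\tau(H^k)=\mu_k$.

The remaining terms have $a,b\ge J-j-1$. By \eqref{S2}, each is at most $C\|B_j\|\gamma_a\gamma_b$ in absolute value. The larger of $a+1$ and $b+1$ is at least $k/4$, so for fixed $j$,
\[\sum_{\substack{a+b=k-j-2\\ a,b\ge J-j-1}}\gamma_a\gamma_b\le\frac{Cc_0\,\theta^{-j}\gamma_k}{J-j+1}.\]
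Altogether,
\[\mu_k\le\gamma_k\Bigl(C_J\eta+Cc_0\sum_{j=0}^J\frac{(j+1)^2\sigma^j}{J-j+1}\Bigr).\]
The sum tends to zero as $J\to\infty$. Choose $J$ so that the second term in the bracket is at most $1/2$, and then $\eta$ so that $C_J\eta\le1/2$. This completes the induction.

Finally, let $k$ be the largest even integer not exceeding $\log^2N$. Then, for large $N$,
\[\|H\|\le(d\mu_k)^{1/k}\le(2Nc_0)^{1/k}\theta\le1+\sqrt\varepsilon+2\delta .\]
By Lemma \ref{pin}, the event
\[\|M\|=\sqrt{\kappa N}\,\|H(X)\|\le\sqrt{\kappa N}+\sqrt{V/N}+3\delta\sqrt{mN}\]
is overwhelming. As $\delta$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fourth}]
Write $M=M_1+M_2$, where $M_1$ has the entries $X_e\mathbf 1\{|X_e|\le K\}$ minus their means. Both matrices are centred and satisfy (LD1) with the graph $\G$. The entries of $M_1$ are bounded by $2K$, and their variances do not exceed those of $M$. Since $\|M_1\|\le2KN$, Theorem \ref{main} gives the assertion for $M_1$.

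Split $M_2$ into at most $2m$ matrices with independent centred entries, using a colouring of $\G$ and, in the symmetric case, the two triangles. For such a matrix $Y$, Lata\l a's theorem \cite{Latala} states that, with a universal constant $C$,
\[\E\|Y\|\le C\Bigl(\max_i\bigl(\textstyle\sum_j\E Y_{ij}^2\bigr)^{1/2}+\max_j\bigl(\sum_i\E Y_{ij}^2\bigr)^{1/2}+\bigl(\sum_{i,j}\E Y_{ij}^4\bigr)^{1/4}\Bigr).\]
Hence $\E\|M_2\|$ is at most a universal multiple of $m\sqrt N\sup_e(\E X_e^4\mathbf 1\{|X_e|>K\})^{1/4}$. Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cov} and \ref{graph}]
For the first, apply Corollary \ref{fourth} and Example \ref{ex} to $M$ or to $M^T$. For the second, let $A$ be the adjacency matrix, and apply Theorem \ref{main} to $(A-\E A)/\sqrt{p(1-p)}$. Since $\E A+pI$ is positive semidefinite of rank one, Weyl's inequalities bound all eigenvalues of $A$ but the largest by $\|A-\E A\|+p$ in absolute value.
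\end{proof}

\begin{proof}[Proof of Corollary \ref{gauss}]
It is proved in \cite{BBvH} that a centred symmetric Gaussian $d\times d$ matrix $Y$ satisfies
\[\E\|Y\|\le\|Y_{\rm free}\|+C\|\mathrm{Cov}(Y)\|^{1/4}\|\E Y^2\|^{1/4}(\log d)^{3/4},\]
where $C$ is universal and $\mathrm{Cov}(Y)$ is the covariance matrix of the $d^2$ entries. For $Y=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$ we have $\|\mathrm{Cov}(Y)\|\le2$ and $\|\E Y^2\|\le N$. Now use Theorems \ref{lehner} and \ref{extremal} with $\kappa=1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} G. W. Anderson and O. Zeitouni. A law of large numbers for finite-range dependent random matrices. \emph{Comm. Pure Appl. Math.} 61 (2008).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
\bibitem{BRW} A. D. Barbour, N. Ross and Y. Wen. Central moment inequalities using Stein's method. arXiv:1802.10225.
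\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024).
\bibitem{BDDR} J. Brody, P. Devlin, A. Dudeja and E. Rivkin. Evolution of locally dependent random graphs. arXiv:2405.09489.
\bibitem{Chatterjee} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138 (2007).
\bibitem{EKS} L. Erd\H os, T. Kr\"uger and D. Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7 (2019).
\bibitem{Geman} S. Geman. A limit theorem for the norm of random matrices. \emph{Ann. Probab.} 8 (1980).
\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162 (2005).
\bibitem{Janson} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24 (2004).
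\bibitem{Latala} R. Lata\l a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133 (2005).
\bibitem{Lehner} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999).
\bibitem{Lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25 (1979).
\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19 (2008).
\bibitem{Paulin} D. Paulin. Concentration inequalities in locally dependent spaces. arXiv:1212.2013.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA} (2012).
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
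\bibitem{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78 (1988).
\end{thebibliography}

\end{document}
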